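\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\SU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rsel}{\mathrm{R^S}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\phimin}{\phi_{\min}}
\newcommand{\rhomax}{\rho_{\max}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which reject option models can be learned?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three reject option models are in use for out-of-distribution (OOD) setups: the Cost-based, the Bounded TPR-FPR and the Bounded Precision-Recall model. They are known to have the same optimal strategies. We show that they are not equally learnable. The Cost-based model has a universally consistent learner. The two bounded models have none at any operating point that random rejection cannot meet, even if the in-distribution is known and the supply of OOD samples is unlimited. Their optimal selective risk cannot be consistently estimated either. We derive this from a complete classification: up to a trivial exception, a system of linear constraints on acceptance rates admits a universally consistent learner if and only if a biased coin satisfies it. We then determine the size of the obstruction for smooth distributions. A learner can adapt to unknown smoothness over a range $[\beta_0,2\beta_0]$ at no cost. Adapting further is possible exactly when the operating point is separated from the optimal ROC curve by a margin, whose order we identify. This margin shrinks more slowly than $n^{-1/11}$ for every smoothness and dimension.
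\end{abstract}

\section{Introduction}

A classifier deployed in an open world should abstain on two kinds of inputs: in-distribution (ID) inputs that it would probably misclassify, and out-of-distribution (OOD) inputs. Franc, Prusa and Paplham~\cite{FPP23} formalized this goal by three reject option models. One assigns a cost to every outcome. The other two avoid costs and minimize the selective risk under bounds on TPR and FPR, or on precision and recall. All three are solved by the Bayes ID classifier together with a threshold on a linear combination of the conditional risk $r(x)$ and the OOD/ID likelihood ratio $g(x)$. The same paper proposes the constrained selective risk as an evaluation metric. It assumes known distributions and leaves learning open.

Learning from ID data alone is impossible~\cite{FPP24}. When data containing OOD samples are available, one can estimate $r$ and $g$ and plug them into the optimal strategy~\cite{NMJK24,FPP24}. For the Cost-based model this is ordinary classification, so by Stone's theorem~\cite{Stone77,DGL96} it can be made consistent for all distributions. It is natural to expect the same of the bounded models. However, general guarantees for constrained learning either compare with a fixed hypothesis class~\cite{KK24,KDH26} or assume that the constraints can be met with a strictly positive margin~\cite{NRTKNA24,CPCR23,RPK26}. Rahimi et al.~\cite{RPK26} remark that they know of no result showing that this margin creates an information-theoretic barrier.

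Can the optimal strategies of the bounded models be learned from data? Our contributions are the following.
\begin{enumerate*}[label=(\roman*)]
\item We classify all systems of linear constraints on acceptance rates. Up to a trivial exception, a universally consistent learner exists if and only if the constraints hold for a selective function that ignores its input and accepts with a fixed probability in $(0,1)$.
\item We deduce that Stone's theorem fails for both bounded models at every operating point that asks for any discrimination between ID and OOD, and that their optimal selective risk has no consistent estimator. We also locate the failure: a single learner is consistent everywhere except on straight pieces of the optimal ROC curve.
\item For H\"older-smooth distributions we find the optimal adaptive rates. Adaptation is free up to twice the lowest smoothness. Beyond it, we prove matching upper and lower bounds on its price as a function of the margin. The obstruction therefore also affects smooth, strictly feasible problems.
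\end{enumerate*}

\section{Learnability of reject option models for OOD setup}
\label{sec:learn}

We use the setup of~\cite{FPP23} with $\SX=[0,1]^d$, a finite label set, and a loss $\ell$ with values in $[0,1]$. The ID $p_I(x,y)$ and the OOD $p_O(x)$ are arbitrary Borel distributions. A selective classifier is a pair $(h,c)$, where $h$ is an ID classifier and the selective function $c\colon\SX\to[0,1]$ gives the probability of acceptance. Its TPR, FPR and selective risk are
\[
\phi(c)=\EE_{p_I}c(x),\qquad \rho(c)=\EE_{p_O}c(x),\qquad
\Rsel(h,c)=\frac{\EE_{p_I}[\ell(y,h(x))\,c(x)]}{\phi(c)},
\]
with $\Rsel=1$ if $\phi(c)=0$. Throughout, $0<\phimin<1$. The Bounded TPR-FPR model is the problem
\begin{equation}\label{eq:model}
R^*=\min_{h,c}\ \Rsel(h,c)\qquad\text{s.t.}\qquad \phi(c)\ge\phimin,\quad\rho(c)\le\rhomax .
\end{equation}
The Bayes ID classifier $h_B$, whose conditional risk we denote by $r_B$, is optimal in~\eqref{eq:model}. An \emph{instance} is a pair $(p_I,p_O)$, and it is \emph{feasible} if some $c$ meets the constraints.

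\begin{definition}[Consistent learner]\label{def:cons}
The error of a selective classifier on a feasible instance is
\[
\err(h,c)=\max\{0,\ \phimin-\phi(c),\ \rho(c)-\rhomax,\ \Rsel(h,c)-R^*\}.
\]
A learner is a measurable, possibly randomized, map from $n$ labeled ID samples and $n$ OOD samples to a selective classifier $(h_n,c_n)$. It is consistent on an instance if $\err(h_n,c_n)\to0$ in probability. It is universally consistent if it is consistent on every feasible instance.
\end{definition}

This requirement is weak. The constraints have to hold only in the limit, no rate is prescribed, and nothing is asked on infeasible instances.

Multiplying $c$ by a constant in $(0,1]$ changes neither its selective risk nor its precision, so an optimal $c$ can be scaled to have $\phi(c)=\phimin$. This has two consequences. First, $\phimin R^*$ is the minimum of the linear functional $\EE_{p_I}[r_B\,c]$ under the constraints of~\eqref{eq:model}. Second, the Bounded Precision-Recall model with OOD prior $\pi\in(0,1)$, minimal recall $\phimin$ and minimal precision $\kappa_{\min}>0$ has the same optimal value as~\eqref{eq:model} with
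\begin{equation}\label{eq:prec}
\rhomax=\phimin\,\frac{(1-\pi)(1-\kappa_{\min})}{\pi\,\kappa_{\min}} .
\end{equation}
A consistent learner for either model becomes one for the other after its TPR, estimated on held-out data, is scaled down to $\phimin$. It thus suffices to study~\eqref{eq:model}.

\subsection{Rate-constrained model}

We first treat arbitrary linear constraints on acceptance rates. Such constraints appear in many applications~\cite{GCGF16}; for optimal strategies under known distributions see~\cite{PF24}.

\begin{definition}[Rate-constrained model]\label{def:rate}
Let $F\subseteq[0,1]^K$ be a non-empty convex polytope. An instance consists of distributions $P_1,\dots,P_K$ on $\SX$, where each sample from $P_1$ also carries a random cost $z\in[-1,1]$. Let $m(c)=(\EE_{P_1}c,\dots,\EE_{P_K}c)$ and $L(c)=\EE_{P_1}[z\,c(x)]$. The problem is
\[
V=\min_{c}\ L(c)\qquad\text{s.t.}\qquad m(c)\in F .
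\]
A learner receives $n$ samples from each $P_j$. It is consistent on a feasible instance if $\dist(m(c_n),F)$ and $\max\{0,L(c_n)-V\}$ tend to zero in probability, where $\dist$ is the distance in the maximum norm.
\end{definition}

We call coordinate $j$ \emph{pinned} if $m_j=0$ on all of $F$, or $m_j=1$ on all of $F$. If the first coordinate is pinned, all feasible selective functions have the same cost and there is nothing to optimize.

\begin{theorem}\label{thm:main}
For every non-empty convex polytope $F\subseteq[0,1]^K$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a universally consistent learner.
\item There is an estimator that converges in probability to $V$ on every feasible instance.
\item $F$ contains a point $(\tau,\dots,\tau)$ with $0<\tau<1$, or the first coordinate is pinned.
\end{enumerate}
Under (c), the convergence in (a) and (b) can be made almost sure.
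\end{theorem}

The point $(\tau,\dots,\tau)$ is the rate vector of a biased coin, that is, of the selective function $c\equiv\tau$. Theorem~\ref{thm:main} says that any constraint which forces the selective function to look at its input destroys universal consistency, apart from the pinned case.

\paragraph{Relation to other constrained models}
A coin can meet a coverage constraint, and it can meet the Neyman-Pearson constraint at a positive level, for which consistent learners are known~\cite{SN05}. It also satisfies all equalities between rates, such as equalized odds~\cite{HPS16}. These problems are therefore universally learnable, although equalities leave no margin. To place costs on several distributions, add their mixture as an unconstrained $P_1$. On the negative side, the proof also rules out a universally consistent learner for maximizing recall at a prescribed precision above the base rate (Appendix~\ref{app:main}).

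\subsection{Bounded TPR-FPR and Precision-Recall models}

Let $\rho^*(\phi)=\min\{\rho(c)\mid\phi(c)=\phi\}$ be the optimal ROC curve of an instance. It is convex, and $\rho^*(0)=0$. The instance is feasible if and only if its \emph{margin} $\rhomax-\rho^*(\phimin)$ is non-negative. We call it \emph{singular} if the margin is zero and $\rho^*$ is affine in a neighborhood of $\phimin$.

\begin{theorem}\label{thm:scod}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a learner with $\err(h_n,c_n)\to0$ almost surely on every feasible instance that is not singular. If $\rhomax\ge\phimin$, this holds on every instance.
\item Let $0\le\rhomax<\phimin$, and consider two labels and the $0/1$-loss. There is a fixed $p_I$ with the following property. Every learner is inconsistent on some feasible instance $(p_I,p_O)$, and every estimator of $R^*$ is inconsistent on some such instance. Both distributions have bounded densities.
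\end{enumerate}
\end{theorem}

Hence the Bounded TPR-FPR model is universally learnable if and only if $\rhomax\ge\phimin$. By~\eqref{eq:prec}, the Bounded Precision-Recall model is universally learnable if and only if $\kappa_{\min}\le1-\pi$. These are exactly the operating points that require no OOD detection.

To see the mechanism for $\rhomax>0$, take a small $\theta>0$ and four regions:
\begin{center}
\begin{tabular}{l||c|c|c|c}
Region & $A$ & $T$ & $G$ & $B$\\ \hline\hline
ID mass & $\phimin-\theta$ & $\theta$ & $\theta$ & $1-\phimin-\theta$\\
Likelihood ratio $g$ & $<1$ & $1$ & $1+u(x)$ & $>1$\\
Conditional risk $r_B$ & $1/2$ & $1/2$ & $0$ & $1/2$
\end{tabular}
\end{center}
Accepting $A\cup T$ meets both constraints with equality. If $u>0$, every feasible selective function rejects the error-free region $G$, and $R^*=1/2$. If $u$ vanishes on half of $G$, that half can be exchanged for half of $T$, and $R^*$ drops by a constant. A positive $u$ can be imitated by a rapidly oscillating $0/1$-valued one, and conversely. This alone would only exclude uniform rates. A category argument turns it into a single instance on which the learner errs infinitely often.

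\paragraph{Relation to earlier impossibility results}
The negative result of~\cite{FPP24} is caused by the absence of OOD data, whereas Theorem~\ref{thm:scod} grants them. The Bayes error cannot be estimated at any fixed rate~\cite{ADG99}, but it can be estimated consistently; $R^*$ cannot. The use of Baire category to rule out consistent estimators goes back to Le Cam and Schwartz~\cite{LS60}. Related impossibility results for properties of a density, such as properties of its support, appear in~\cite{Donoho88,DL02}.

\subsection{Summary}

The three models have the same optimal strategies, but only the Cost-based model can always be learned. A learner for a bounded model has to relax the constraints by an amount that covers its own estimation error. Too small a relaxation may exclude all near-optimal selective functions, and a relaxation that does not vanish may leave the constraints violated. The learner thus needs to know how accurate it is, which no learner can know for all distributions. The next section makes this quantitative.

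\section{Learning rates and the margin}
\label{sec:rates}

We now fix the ID classifier $h$, with conditional risk $r$, and learn only $c$, as in post-hoc tuning. Accordingly, $R^*$ denotes the optimum of~\eqref{eq:model} for this $h$. We also fix $0<\rhomax<\phimin<1$, a lowest smoothness $\beta_0>0$, and a confidence parameter $\delta\in(0,1/4)$.

\begin{definition}[Smooth instances]
$\Sigma(\beta,\Delta)$ is the set of instances with margin at least $\Delta$ for which the densities $p_I(x)$, $p_O(x)$ and the function $r(x)p_I(x)$ have $\beta$-H\"older norm at most $R$. This means that their partial derivatives of order less than $\beta$ are bounded by $R$, and those of order $\lceil\beta\rceil-1$ are $(\beta-\lceil\beta\rceil+1)$-H\"older with constant $R$.
\end{definition}

Let
\[
\veps_n(\beta)=n^{-\beta/(2\beta+d)},\qquad \omega_n=\veps_n(2\beta_0)=n^{-2\beta_0/(4\beta_0+d)} .
\]
Below, $C$ and $\Delta_0$ are positive constants that may depend on the fixed parameters and on $d,R,\beta$, but not on $n$ or $\Delta$. The lower bounds use the $0/1$-loss and assume that $R$ exceeds a constant determined by $d$, $\beta_0$ and $\beta$.

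\subsection{Adaptation up to twice the lowest smoothness}

\begin{theorem}\label{thm:adapt}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a learner, which does not use $\beta$, such that for every $\beta\in[\beta_0,2\beta_0]$ and every instance in $\Sigma(\beta,0)$ its error is at most $C\veps_n(\beta)$ with probability at least $1-\delta$.
\item For every $\beta>0$ and $\Delta\in[0,\Delta_0]$, every learner has error at least $\veps_n(\beta)/C$ with probability at least $1/4$ on some instance in $\Sigma(\beta,\Delta)$.
\end{enumerate}
\end{theorem}

So $\veps_n(\beta)$ is the minimax rate, and it is attained without any margin. The learner solves a plug-in version of~\eqref{eq:model} whose constraints are relaxed by a confidence radius computed from the data.

\subsection{Adaptation beyond twice the lowest smoothness}

\begin{theorem}\label{thm:price}
Let $\beta>2\beta_0$ and $\Delta\in[0,\Delta_0]$, and read $\omega_n/0$ as $\infty$.
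\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose that on every instance in $\Sigma(\beta,\Delta)$ a learner violates the constraints by at most $\omega_n/C$ with probability greater than $2/3$. Then on some instance in $\Sigma(\beta_0,\Delta)$, with probability at least $1/3$,
\[
\Rsel(h,c_n)-R^*\ \ge\ \frac1C\min\Big\{1,\frac{\omega_n}{\Delta}\Big\}.
\]
This holds even if the learner knows $p_I$.
\item There is a learner, which does not use $\Delta$, whose error is at most $C\veps_n(\beta)$ on $\Sigma(\beta,0)$ and at most $C\big(\veps_n(\beta_0)+\min\{1,\omega_n/\Delta\}\big)$ on $\Sigma(\beta_0,\Delta)$, in each case with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\paragraph{Relation to confidence sets}
Honest $L_2$ confidence balls also adapt only over $[\beta_0,2\beta_0]$~\cite{CL06,RV06,BN13}. Our upper bounds use the risk estimation technique of that literature, and the lower bound uses Ingster's mixture method~\cite{IS03}. Failure of adaptation in a decision problem is also known for continuum-armed bandits~\cite{LC18}. What is new here is that rate constraints impose this limit on a learner which is never asked to report its uncertainty, and that the margin governs the price.

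\subsection{Summary}

Among learners that are uniformly consistent on $\Sigma(\beta_0,0)$, the best rate on $\Sigma(\beta,0)$ for $\beta\ge\beta_0$ is $\veps_n(\min\{\beta,2\beta_0\})$. A learner that is faster on smooth instances has an error on rough instances that does not tend to zero at all. For $\beta>2\beta_0$, the minimax rates of $\Sigma(\beta_0,\Delta)$ and $\Sigma(\beta,\Delta)$ can be attained together if and only if $\Delta$ is at least of order
\[
\frac{\omega_n}{\veps_n(\beta_0)}=n^{-\frac{\beta_0d}{(2\beta_0+d)(4\beta_0+d)}} .
\]
The exponent is at most $1/(6+4\sqrt2)<1/11$ in absolute value. The inconsistency in Theorem~\ref{thm:scod} is confined to the ROC curve, but the loss of adaptivity extends over a band around it that narrows very slowly.

\section{Conclusions}

We have determined which linear constraints on acceptance rates admit a universally consistent learner. Apart from a trivial case, they are the constraints that a biased coin satisfies. The bounded reject option models fall on the other side whenever they ask for OOD detection, and their optimal selective risk cannot be estimated. For smooth distributions, the distance from the optimal ROC curve determines how far a learner can adapt, so the margin assumed in constrained learning reflects a real statistical barrier. We have not classified problems with more than two actions or with non-polyhedral constraints, and our rates do not cover $\rhomax=0$.

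\newpage
\section*{Supplementary material}

Appendix~\ref{app:A} proves the results of Sec.~\ref{sec:learn}:
\begin{itemize}[itemsep=0pt]
\item Appendix~\ref{app:learner} constructs the consistent learner.
\item Appendix~\ref{app:family} builds a family of hard instances for every polytope that violates condition (c).
\item Appendix~\ref{app:baire} gives the category argument.
\item Appendices~\ref{app:main} and~\ref{app:scod} prove Theorems~\ref{thm:main} and~\ref{thm:scod}.
\end{itemize}
Appendix~\ref{app:B} proves the upper and then the lower bounds of Sec.~\ref{sec:rates}. We abbreviate $\phi_0=\phimin$ and $\rho_0=\rhomax$, write $\one$ for the all-ones vector, and write $e_k$ for the $k$-th unit vector.

\appendix
\section{Proofs of theorems from Sec.~\ref{sec:learn}}\label{app:A}

\subsection{A consistent learner}\label{app:learner}

Let $\mu=\sum_jP_j$. The selective functions form a weak* compact, metrizable subset of $L^\infty(\mu)$, on which $m$ and $L$ are continuous. In particular, the minima in Sec.~\ref{sec:learn} are attained.

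Partition $\SX$ into $N_n$ congruent dyadic cubes, where $N_n\to\infty$ and $N_n\le\sqrt n$. Let $\mathcal C_n$ be the set of selective functions that are constant on the cubes. Denote the empirical versions of $m$ and $L$ by $\hat m$ and $\hat L$, and set $\eta_n=2n^{-1/4}$. The learner computes
\[
\delta_n=\min_{c\in\mathcal C_n}\dist(\hat m(c),F),\qquad
c_n\in\arg\min\big\{\hat L(c)\ \big|\ c\in\mathcal C_n,\ \dist(\hat m(c),F)\le\delta_n+\eta_n\big\}.
\]

\begin{lemma}\label{lem:learner}
Suppose that a feasible instance satisfies one of the following conditions:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item some feasible $c^\circ$ takes values in $[\eta,1-\eta]$ for some $\eta>0$;
\item $L$ is constant on the feasible selective functions.
\end{enumerate}
Then, almost surely, $\dist(m(c_n),F)\to0$, $L(c_n)\to V$ and $\hat L(c_n)\to V$.
\end{lemma}

\begin{proof}
The supremum over $\mathcal C_n$ of $|\hat L-L|$, or of $|\hat m_j-m_j|$, is at most the sum over the cubes of the absolute estimation errors. This sum has expectation at most $\sqrt{N_n/n}\le n^{-1/4}$, and one sample changes it by at most $2/n$. By McDiarmid's inequality and the Borel-Cantelli lemma, almost surely all these suprema are at most $\eta_n$ for large $n$. We work on this event.

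The conditional expectations of a feasible $c$ on the partitions converge to $c$ in $L^1(\mu)$. Hence $\delta_n\to0$ and $\dist(m(c_n),F)\le\delta_n+2\eta_n\to0$. Every weak* limit point of $(c_n)$ is therefore feasible. This gives $\liminf L(c_n)\ge V$, and it proves the lemma under (ii).

Assume (i). The set $E=\{m(f)\mid f\in L^\infty(\mu)\}$ is a subspace of $\RR^K$. The images of the dyadic step functions form a dense subspace of $E$, hence all of $E$. Fix step functions $f_1,\dots,f_q$ whose images are a basis of $E$. Let $c^*$ be optimal, fix $s\in(0,1)$, and put $\tilde c=(1-s)c^*+sc^\circ$. This function is feasible and takes values in $[s\eta,1-s\eta]$. Let $\tilde c_n\in\mathcal C_n$ be its conditional expectation, set to $1/2$ on null cubes. The vector $m(\tilde c)-m(\tilde c_n)$ lies in $E$ and tends to zero, so it equals $\sum_i\alpha_{i,n}m(f_i)$ with $\alpha_{i,n}\to0$.

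For large $n$, the function $c'_n=\tilde c_n+\sum_i\alpha_{i,n}f_i$ belongs to $\mathcal C_n$ and has $m(c'_n)=m(\tilde c)\in F$. It is thus admissible in the learner's program, and $L(c_n)\le L(c_n')+2\eta_n$. Since $L(c_n')\to L(\tilde c)\le V+2s$, letting $s\to0$ completes the proof.
\end{proof}

\subsection{Hard instances}\label{app:family}

Replacing $c$ by $1-c$ and $z$ by $-z$ turns the problem for $F$ into the problem for $\one-F$. It shifts $L$ and $V$ by $-\EE z$, which can be consistently estimated. This reflection therefore preserves each of (a), (b) and (c) in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:geom}
Suppose that condition (c) fails. After a possible reflection, there are $m^\circ\in F$, $w\in\RR^K$, $t\in[0,\infty)^K$ with $t_1>0$, and an index $k$ such that
\begin{equation}\label{eq:geom}
\ip{w}{m-m^\circ}\ge0\ \ \forall m\in F,\qquad \ip wt=0,\qquad
\ip w{m^\circ}\ge0>\ip w{\one-m^\circ},\qquad w_k<0,\quad m^\circ_k<1,
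\end{equation}
and either (I) $0<m^\circ_j<1$ whenever $t_j>0$, or (II) $m^\circ=0$ and $t\in F$.
\end{lemma}

\begin{proof}
The inequality $\ip w{\one-m^\circ}<0$ implies that a suitable $k$ exists, so we only need $m^\circ$, $w$ and $t$.

\emph{Case 1: some coordinate $k$ is pinned.} Then $k\ne1$, and after a reflection $m_k=0$ on $F$. As the first coordinate is not pinned and $F$ is convex, some $m^\circ\in F$ has $0<m^\circ_1<1$. Take $w=-e_k$ and $t=e_1$. Then \eqref{eq:geom} and (I) hold.

In the remaining cases no coordinate is pinned, so $F$ meets $(0,1)^K$ by convexity. The intersection of $F$ with the diagonal is empty, $\{0\}$ or $\{\one\}$. Reflection reduces the last possibility to the second.

\emph{Case 2: $F$ misses the diagonal.} Let $H$ be the binary entropy and $\bar m$ the mean of the coordinates of $m$. Let $m^\circ$ minimize
\[
I(m)=K\,H(\bar m)-\sum_jH(m_j)
\]
over $F$. We have $0<\bar m<1$ on $F$. At a point of $F$ on the boundary of the cube, the derivative of $I$ towards a point of $F\cap(0,1)^K$ is thus $-\infty$. Hence $m^\circ\in(0,1)^K$, and $w=\nabla I(m^\circ)$ satisfies the first condition in~\eqref{eq:geom}.

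Let $a$ and $b$ be $m^\circ$ and $\one-m^\circ$ normalized to sum to one. Differentiation gives $w_j=\log(a_j/b_j)$. Since $m^\circ$ is off the diagonal, $a\neq b$, and so
\[
\ip wa=\mathrm{KL}(a\|b)>0>-\mathrm{KL}(b\|a)=\ip wb .
\]
Take $t$ on the segment from $a$ to $b$ with $\ip wt=0$. Then \eqref{eq:geom} and (I) hold.

\emph{Case 3: $F$ meets the diagonal only at $0$.} The cone generated by the polytope $F$ is closed. Its intersection $Q$ with the probability simplex is compact and convex. The set $Q$ contains a vector with positive coordinates, and it does not contain $\one/K$. Let $t$ minimize $\sum_jt_j\log(Kt_j)$ over $Q$, and let $\lambda>0$ be the minimum. As in Case 2, all $t_j$ are positive.

Put $w_j=\log(Kt_j)-\lambda$ and $m^\circ=0$. Then $\ip wt=0$. First-order optimality gives $\ip w{t'}\ge0$ for $t'\in Q$, hence $\ip wm\ge0$ on $F$. Jensen's inequality gives $\ip w\one\le-K\lambda<0$. Finally, rescale $t$ so that $t\in F$.
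\end{proof}

Fix $C^\infty$ probability densities $\psi_A,\psi_T,\psi_G,\psi_B$ with disjoint supports $A,T,G,B\subset\SX$, such that $\psi_G$ is a positive constant on some cube $G_0$. Let $\iota=1$ in case (I) and $\iota=0$ in case (II). For a measurable $u\colon G\to[0,1]$ with mean $\bar u=\int u\psi_G$, define the vector of densities of $P_1,\dots,P_K$ by
\begin{equation}\label{eq:family}
p_u=(m^\circ-\iota\theta t)\,\psi_A+\iota\theta t\,\psi_T+\theta(t+u\,e_k)\,\psi_G+(\one-m^\circ-\theta t-\theta\bar u\,e_k)\,\psi_B .
\end{equation}
Here $\theta\in(0,1]$ is a constant, small enough that for all $\bar u\in[0,1]$ the coefficients are non-negative and the coefficient of $\psi_B$ has a negative inner product with $w$. Lemma~\ref{lem:geom} guarantees that such a $\theta$ exists. Each component of $p_u$ integrates to one.

The family has two key properties. First, by~\eqref{eq:geom}, every $c$ satisfies
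\begin{equation}\label{eq:key}
\ip w{m(c)}\le\ip w{m^\circ}-\theta|w_k|\int c\,u\,\psi_G ,
\qquad\text{and so}\qquad
\dist(m(c),F)\ge\frac{\theta|w_k|}{\|w\|_1}\int c\,u\,\psi_G .
\end{equation}
Second, for $S\subseteq G$ with $\alpha=\int_S\psi_G$, let
\begin{equation}\label{eq:swap}
c_S=1_A+(1-\alpha)1_T+1_S .
\end{equation}
If $u=0$ on $S$, then $m(c_S)=m^\circ$ in case (I) and $m(c_S)=\alpha\theta t$ in case (II), so $c_S$ is feasible. Taking $S=\emptyset$ shows that every instance~\eqref{eq:family} is feasible.

\subsection{The category argument}\label{app:baire}

Let $\SU$ be the set of all $u\colon G\to[0,1]$ with $\bar u=1/2$, with the weak* topology of $L^\infty(\psi_G\,dx)$. It is compact and metrizable. Call $u\in\SU$ \emph{positive} if $u>0$ almost everywhere, and \emph{binary} if $u\in\{0,1\}$ almost everywhere. Costs or labels are attached to the samples by a conditional distribution that does not depend on $u$.

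\begin{lemma}\label{lem:baire}
Let $Z_n\in[0,1]$ be possibly randomized statistics of $n$ samples from each component of $p_u$. If $\EE_uZ_n\to0$ for every positive $u\in\SU$, then $\liminf_n\EE_uZ_n=0$ for some binary $u\in\SU$.
\end{lemma}

\begin{proof}
The densities are affine in $u$. Hence $\EE_uZ_n$ is a finite sum of terms of the form $\int\Phi(x_1,\dots,x_i)\prod_{j\le i}u(x_j)\psi_G(x_j)\,dx_j$ with bounded $\Phi$. Such a term is weak* continuous in $u$ when $\Phi$ is a product of functions of one variable. Linear combinations of such products are dense in $L^1$, and $|u|\le1$, so the term is a uniform limit of continuous functions. Thus $u\mapsto\EE_uZ_n$ is continuous.

The positive functions are dense in $\SU$, because $(1-s)u+s/2\to u$ as $s\to0$. Therefore each of the open sets
\[
O_N=\{u\in\SU\mid \EE_uZ_n<1/N\ \text{for some } n\ge N\}
\]
is dense.

The binary functions are dense as well. Indeed, on each cube of a fine dyadic partition, replace $u$ by an indicator with the same integral against $\psi_G$. The resulting functions converge weak* to $u$ as the partition is refined. Moreover, $u\mapsto\int u^2\psi_G$ is weak* lower semicontinuous and at most $1/2$, with equality exactly for binary $u$. So the sets $O_N'=\{u\mid\int u^2\psi_G>1/2-1/N\}$ are open and dense, and their intersection is the set of binary functions. By Baire's theorem, some $u$ lies in all the sets $O_N$ and $O_N'$.
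\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Assume (c). A feasible coin gives condition (i) of Lemma~\ref{lem:learner}, and a pinned first coordinate gives condition (ii). Hence (a) and (b) hold with almost sure convergence.

Now assume that (c) fails. Use the family~\eqref{eq:family} with $u\in\SU$, and let $z=-1$ on $G$ and $z=0$ elsewhere. If $u$ is positive, \eqref{eq:key} shows that every feasible $c$ vanishes almost everywhere on $G$, so $V=0$. If $u$ is binary, the function~\eqref{eq:swap} with $S=\{u=0\}$ shows that $V\le-\theta t_1/2$.

Suppose that a learner is consistent on all these instances, and let $Z_n=\int c_n\psi_G$. For every $s>0$,
\[
Z_n\le\int_{\{u<s\}}\psi_G+\frac1s\int c_n u\,\psi_G .
\]
For positive $u$, this bound and~\eqref{eq:key} give $Z_n\to0$ in probability, and hence in mean. By Lemma~\ref{lem:baire}, there is a binary $u$ for which $\EE_uZ_n\to0$ along a subsequence. Since $0\ge L(c_n)\ge-\theta(t_1+1)Z_n$, we get $L(c_n)\to0$ in probability along this subsequence. This contradicts consistency, because $V\le-\theta t_1/2$. So (a) fails.

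For an estimator $\hat V_n$, apply Lemma~\ref{lem:baire} to $-\hat V_n$ truncated to $[0,1]$. The same contradiction shows that (b) fails. \hfill$\square$

\paragraph{Recall at a prescribed precision}
Here $F=\{m\in[0,1]^2\mid m_2\le\gamma m_1\}$ with $0\le\gamma<1$, and the goal is to maximize $m_1$. Take $m^\circ=0$, $w=(\gamma,-1)$, $t=(1,\gamma)$ and $k=2$. The coefficient of $\psi_B$ has a strictly negative inner product with $w$, so the violation also bounds a multiple of $\int c\,\psi_B$. For positive $u$, a vanishing violation thus forces $m_1(c_n)\to0$. For binary $u$, the optimal recall is at least $\theta/2$. As $P_1$ does not depend on $u$, Lemma~\ref{lem:baire} applies to $Z_n=m_1(c_n)$.

\subsection{Proof of Theorem~\ref{thm:scod}}\label{app:scod}

\emph{Part (a).} On half of the ID sample, train $h_n$ by a strongly universally consistent rule, such as the plug-in rule with histogram estimates of the class posteriors~\cite{DGL96}. Its conditional risk is at least $r_B$, and its risk converges to the Bayes risk. So its conditional risk converges to $r_B$ in $L^1(p_I)$ almost surely.

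Run the learner of Appendix~\ref{app:learner} on the other half, with $P_1=p_I$, $P_2=p_O$, $z=\ell(y,h_n(x))$ and $F=\{m\mid m_1\ge\phi_0,\ m_2\le\rho_0\}$. The cost functional differs from $\EE_{p_I}[r_Bc]$ by $o(1)$ uniformly in $c$, so the proof of Lemma~\ref{lem:learner} applies, with $V=\phi_0R^*$. Its conclusion implies $\err(h_n,c_n)\to0$. It remains to verify condition (i) or (ii).

If $\rho_0\ge\phi_0$, the constant $\phi_0$ satisfies (i). If the margin is positive, take a selective function that attains $\rho^*(\phi_0)$ and mix in the constant $\phi_0$ with a small weight. This again gives (i).

Let the margin be zero, and suppose that (ii) fails. Then two feasible selective functions differ on a set of positive ID probability. Their average $c$ is feasible, and $f=\min\{c,1-c\}$ has $s=\phi(f)>0$. If $\phi(c)>\phi_0$, convexity gives
\[
\rho^*(\phi(c))\le\rho_0=\rho^*(\phi_0)\le\frac{\phi_0}{\phi(c)}\,\rho^*(\phi(c)),
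\]
so $\rho^*$ vanishes on $[0,\phi(c)]$. If $\phi(c)=\phi_0$, the selective functions $c\pm f$ give
\[
\rho^*(\phi_0+s)+\rho^*(\phi_0-s)\le2\rho(c)\le2\rho^*(\phi_0),
\]
so $\rho^*$ is affine on $[\phi_0-s,\phi_0+s]$. In both cases the instance is singular.

\emph{Part (b).} The conclusion of Lemma~\ref{lem:geom} holds in form (I), without reflection, for $m^\circ=(\phi_0,\rho_0)$, $k=2$ and
\[
w=(1,-1),\ t=(1,1)\quad\text{if }\rho_0>0,\qquad\qquad w=(0,-1),\ t=(1,0)\quad\text{if }\rho_0=0 .
\]
Let $(p_I(x),p_O(x))$ be given by~\eqref{eq:family}. Let the label be $1$ on $G$ and uniformly random elsewhere. Then $p_I$ does not depend on $u$, and whenever $\phi(c)>0$,
\begin{equation}\label{eq:risk}
\Rsel(h,c)\ge\frac12\Big(1-\frac{\theta}{\phi(c)}\int c\,\psi_G\Big),
\end{equation}
with equality for $h\equiv1$. By~\eqref{eq:key} and~\eqref{eq:swap}, $R^*=1/2$ for positive $u$, and $R^*\le1/2-\theta/(4\phi_0)$ for binary $u$.

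Suppose that a learner is consistent for all $u\in\SU$. As in Appendix~\ref{app:main}, there is a binary $u$ for which $\int c_n\psi_G\to0$ in probability along a subsequence. Consistency gives $\phi(c_n)\ge\phi_0/2$ with probability tending to one. By~\eqref{eq:risk}, $\Rsel(h_n,c_n)\ge1/2-o(1)$ in probability along the subsequence, which is a contradiction. For an estimator $\hat R_n$, apply Lemma~\ref{lem:baire} to $1/2-\hat R_n$ truncated to $[0,1]$. \hfill$\square$

\section{Proofs of theorems from Sec.~\ref{sec:rates}}\label{app:B}

We write $a\lesssim b$ for $a\le Cb$, and $\|\cdot\|$ for the norm of $L^2(\SX)$.

\subsection{Proof of Theorem~\ref{thm:adapt}(a) and Theorem~\ref{thm:price}(b)}

Let $q=r\,p_I$. Given estimates $\hat p_I,\hat p_O,\hat q$ and a relaxation $s\ge0$, the \emph{plug-in program} is
\[
\min_c\int c\,\hat q\qquad\text{s.t.}\qquad\int c\,\hat p_I\ge\phi_0-s,\qquad\int c\,\hat p_O\le\rho_0+s .
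\]
If it is infeasible, the learner returns an arbitrary selective function.

\begin{lemma}\label{lem:plugin}
Suppose that the three estimates have $L^2$ error at most $\varrho$. If $s\ge\varrho$, the plug-in solution has error $\lesssim s$. For every $s\ge0$, if the margin is at least $\Delta>0$, it has error $\lesssim s+\varrho/\Delta$.
\end{lemma}

\begin{proof}
The three integrals are accurate to within $\varrho$, uniformly in $c$. A solution $\hat c$ thus violates the true constraints by at most $s+\varrho$. Let $c^*$ be optimal with $\phi(c^*)=\phi_0$. If $s\ge\varrho$, then $c^*$ is admissible, so $\int\hat cq\le\phi_0R^*+2\varrho$.

For the second claim, let $c_0$ attain $\rho^*(\phi_0)$. The function $c_1=(1-\Delta/2)c_0+\Delta/2$ meets both constraints with room $\Delta'=(1-\phi_0)\Delta/2$. The error never exceeds one, so we may assume $\varrho\le\Delta'$. Then $(1-\varrho/\Delta')c^*+(\varrho/\Delta')c_1$ is admissible, and $\int\hat cq\le\phi_0R^*+\varrho/\Delta'+2\varrho$.

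In both cases we may also assume $s+\varrho\le\phi_0/2$. Dividing by $\phi(\hat c)\ge\phi_0-s-\varrho$ gives the claims.
\end{proof}

Let $p$ be one of $p_I,p_O,q$. In each case we observe i.i.d.\ pairs $(x_i,z_i)$ such that $|z_i|\le1$, the density of $x_i$ is at most $R$, and $\EE[z_if(x_i)]=\int fp$ for all bounded $f$. Split this sample into two halves.

Let $\Pi_l$ be the orthogonal projection onto piecewise polynomials on the dyadic cubes of side $2^{-l}$. The degree is $\lceil2\beta_0\rceil$ for Theorem~\ref{thm:adapt} and $\lceil\beta\rceil$ for Theorem~\ref{thm:price}. The rank of $\Pi_l$ is $D_l\asymp2^{ld}$. By Taylor's theorem, $\|p-\Pi_lp\|\lesssim2^{-l\beta'}$ whenever $p$ has $\beta'$-H\"older norm at most $R$, uniformly for $\beta'$ between $\beta_0$ and the degree. Let $l^*$ and $l_\beta$ be the largest integers with
\[
2^{l^*}\le n^{2/(4\beta_0+d)},\qquad 2^{l_\beta}\le n^{1/(2\beta+d)} .
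\]
Then $l_\beta\le l^*$ for $\beta\ge\beta_0$. For all instances under consideration,
\begin{equation}\label{eq:top}
\|p-\Pi_{l^*}p\|^2\lesssim\omega_n^2,\qquad \sqrt{D_{l^*}}/n\lesssim\omega_n^2 .
\end{equation}

\begin{lemma}\label{lem:bias}
There are statistics $U_0,\dots,U_{l^*}\ge0$ of the first half such that, with probability at least $1-\delta/9$,
\[
\|p-\Pi_lp\|^2\le U_l\le3\|p-\Pi_lp\|^2+C\omega_n^2\qquad\text{for all }l\le l^* .
\]
\end{lemma}

\begin{proof}
Let $K_l$ be the kernel of the projection $\Pi_l-\Pi_{l-1}$, and let $b_l=\|(\Pi_l-\Pi_{l-1})p\|^2$. The average $\hat b_l$ of $z_iz_jK_l(x_i,x_j)$ over pairs $i\ne j$ is an unbiased estimate of $b_l$. The kernel of this U-statistic has second moment at most $R^2D_l$. Its conditional expectation given one argument has second moment at most $Rb_l$. With $s_l=\sqrt{D_l}/n$, Hoeffding's variance formula gives
\[
\mathrm{Var}\,\hat b_l\lesssim D_l/n^2+b_l/n\le s_l(s_l+b_l).
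\]
Apply the inequality $|X|\le(b_l+s_l)/2+X^2/(2(b_l+s_l))$ to $X=\hat b_l-b_l$. It yields $\EE\big(|\hat b_l-b_l|-b_l/2\big)_+\lesssim s_l$. The $s_l$ grow geometrically, so $\sum_{l\le l^*}s_l\lesssim\omega_n^2$ by~\eqref{eq:top}. By Markov's inequality, with probability at least $1-\delta/9$,
\[
\Big|\sum_{l<i\le l^*}(\hat b_i-b_i)\Big|\le\frac12\sum_{l<i\le l^*}b_i+C_0\omega_n^2\qquad\text{for all }l\le l^* .
\]
We have $\|p-\Pi_lp\|^2=\sum_{l<i\le l^*}b_i+\|p-\Pi_{l^*}p\|^2$. By~\eqref{eq:top}, the claim holds for $U_l=\big(2\sum_{l<i\le l^*}\hat b_i\big)_++C_1\omega_n^2$ with a large enough $C_1$.
\end{proof}

Let $\hat p_l$ be the unbiased projection estimate of $\Pi_lp$ from the second half. Then $\EE\|\hat p_l-\Pi_lp\|^2\lesssim D_l/n$. For any level $l$ determined by the first half, Markov's inequality gives
\begin{equation}\label{eq:var}
\|\hat p_l-\Pi_lp\|^2\le C_2D_l/n
\end{equation}
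with probability at least $1-\delta/9$. Put $\varrho_l^2=U_l+C_2D_l/n$, and let $\hat l$ minimize $\varrho_l$. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:bias}, and~\eqref{eq:var} at the levels $\hat l$ and $l_\beta$, hold for all three functions. We work on this event. At both levels, $\|\hat p_l-p\|\le\varrho_l$.

\emph{Theorem~\ref{thm:adapt}(a).} Solve the plug-in program with the estimates $\hat p_{\hat l}$, and with $s$ equal to the largest of the three radii $\varrho_{\hat l}$. For an instance in $\Sigma(\beta,0)$ with $\beta\in[\beta_0,2\beta_0]$,
\[
\varrho_{\hat l}^2\le\varrho_{l_\beta}^2\lesssim2^{-2\beta l_\beta}+D_{l_\beta}/n+\omega_n^2\lesssim\veps_n(\beta)^2 .
\]
The first claim of Lemma~\ref{lem:plugin} completes the proof.

\emph{Theorem~\ref{thm:price}(b).} Test whether $U_{l_\beta}\le C_3\omega_n^2$ for all three functions. If so, solve the plug-in program with $\hat p_{l_\beta}$ and $s=C_4\veps_n(\beta)$. Otherwise proceed as in the previous paragraph.

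On $\Sigma(\beta,0)$ we have $\|p-\Pi_{l_\beta}p\|\lesssim\veps_n(\beta)\le\omega_n$. For large enough $C_3$ and $C_4$, the test passes and $\|\hat p_{l_\beta}-p\|\le s$. The error is then $\lesssim\veps_n(\beta)$.

On $\Sigma(\beta_0,\Delta)$, if the test fails, the error is $\lesssim\veps_n(\beta_0)$. If it passes, then $\varrho_{l_\beta}\lesssim\omega_n$. The second claim of Lemma~\ref{lem:plugin}, with the trivial bound $\err\le1$, shows that the error is $\lesssim\min\{1,\omega_n/\Delta\}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:price}(a) and Theorem~\ref{thm:adapt}(b)}

Use the family~\eqref{eq:family} with
\[
m^\circ=(\phi_0,\rho_0-\Delta),\quad w=(1,-1),\quad t=(1,1),\quad k=2,\quad \iota=1,\quad
\theta=\tfrac12\min\{\rho_0,\ 1-\phi_0,\ \phi_0-\rho_0\}.
\]
This $\theta$ is admissible for all $\Delta\le\rho_0/2$. The first inequality in~\eqref{eq:key} becomes
\begin{equation}\label{eq:keyD}
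\phi(c)-\rho(c)\le\phi_0-\rho_0+\Delta-\theta\int c\,u\,\psi_G .
\end{equation}
Since $m(c_\emptyset)=m^\circ$, every instance in the family has margin exactly $\Delta$. Under the $0/1$-loss, the labels can be chosen to give $h$ any prescribed conditional risk $r$.

Fix a $C^\infty$ function $\chi$ supported in $(0,1)^d$ with $|\chi|\le1$. We require that $\chi$ changes sign under $x_1\mapsto1-x_1$ and equals $1$ on a set of positive volume. Divide $G_0$ into $M^d$ equal cubes, and let $\chi_i$ be the copy of $\chi$ rescaled to the $i$-th cube. For $\sigma\in\{\pm1\}^{M^d}$ let $f_\sigma=\sum_i\sigma_i\chi_i$. Then $\int f_\sigma\psi_G=0$, and the $\beta'$-H\"older norm of $f_\sigma$ is $\lesssim M^{\beta'}$ for each fixed $\beta'$. The numbers
\[
\alpha_0=\int_{\{f_\sigma=-1\}}\psi_G,\qquad J=\int\max\{0,-f_\sigma\}\,\psi_G
\]
are positive and do not depend on $\sigma$ or $M$. Set $\Delta_0=\theta\alpha_0/2$, which is less than $\rho_0/2$.

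\paragraph{Theorem~\ref{thm:price}(a)}
Let $r=0$ on $G$ and $r=1/2$ elsewhere, so that~\eqref{eq:risk} holds with equality. For a small constant $\gamma_0\in(0,1/4]$, put
\[
M=\lceil n^{2/(4\beta_0+d)}\rceil,\qquad\gamma=\gamma_0M^{-\beta_0}\asymp\omega_n,\qquad u_0=\gamma+\frac{\Delta}{\theta\alpha_0} .
\]
The \emph{smooth} instance has $u\equiv u_0$ and belongs to $\Sigma(\beta,\Delta)$. The \emph{rough} instances have $u_\sigma=u_0+\gamma f_\sigma\in[0,1]$ and belong to $\Sigma(\beta_0,\Delta)$. All of them have the same $p_I$.

Let $\mathbb P_0$ be the law of the OOD sample under the smooth instance, and $\bar{\mathbb P}$ its average law under the rough instances. Put $a_i=\theta\gamma^2(1+u_0)^{-1}\int\chi_i^2\psi_G\le\gamma^2M^{-d}$. With $\sigma,\sigma'$ independent and uniform,
\[
\int\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_0}\Big)^2d\mathbb P_0
=\EE\Big(1+\sum_i\sigma_i\sigma_i'a_i\Big)^n\le\prod_i\cosh(na_i)
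\le\exp\big(n^2\gamma^4M^{-d}/2\big)\le\exp(\gamma_0^4/2).
\]
The total variation distance between $\mathbb P_0$ and $\bar{\mathbb P}$ is therefore at most $1/3$.

Let $\zeta=\theta\alpha_0\gamma$, $v=\phi_0\zeta/4\asymp\omega_n$ and $\xi=\zeta/(\Delta+\zeta)$. Note that $\xi\ge\zeta$, as $\Delta+\zeta\le1$. Let $\mathcal E$ be the event that $c_n$ violates the constraints \emph{of the smooth instance} by at most $v$. With $C$ large enough, the hypothesis gives $\mathbb P_0(\mathcal E)>2/3$. Hence $\mathcal E$ has probability at least $1/3$ under some rough instance $u_\sigma$.

On $\mathcal E$, inequality~\eqref{eq:keyD} for the smooth instance gives $\theta u_0\int c_n\psi_G\le\Delta+2v$. Therefore
\[
\int c_n\psi_G\le\alpha_0\,\frac{\Delta+2v}{\Delta+\zeta}\le\alpha_0\Big(1-\frac\xi2\Big),\qquad
\phi(c_n)\ge\phi_0-v\ge\phi_0\Big(1-\frac\xi4\Big).
\]
The selective risk depends only on $p_I$. Since $1-\xi/2\le(1-\xi/4)^2$, formula~\eqref{eq:risk} gives
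\[
\Rsel(h,c_n)\ge\frac12-\frac{\theta\alpha_0}{2\phi_0}\Big(1-\frac\xi4\Big).
\]
On the rough instance, consider~\eqref{eq:swap} with $S=\{f_\sigma=-1\}$. Its TPR is $\phi_0$, and its FPR is $\rho_0-\Delta+\theta\alpha_0(u_0-\gamma)=\rho_0$. So $R^*\le1/2-\theta\alpha_0/(2\phi_0)$. On $\mathcal E$, the excess selective risk is thus at least
\[
\frac{\theta\alpha_0}{8\phi_0}\,\xi\ \gtrsim\ \min\{1,\omega_n/\Delta\}.
\]

\paragraph{Theorem~\ref{thm:adapt}(b)}
This is Assouad's argument~\cite{Tsy09}. Take $u\equiv0$, $M=\lceil n^{1/(2\beta+d)}\rceil$, $\gamma=\gamma_0M^{-\beta}$ and $r=1/2+\gamma f_\sigma$. These instances belong to $\Sigma(\beta,\Delta)$. Put $Y=-J^{-1}\int c_nf_\sigma\psi_G\in[-1,1]$. If $\phi(c_n)>0$, then
\[
\Rsel(h,c_n)=\frac12-\frac{\theta\gamma JY}{\phi(c_n)},\qquad\text{whereas}\qquad R^*\le\frac12-\frac{\theta\gamma J}{\phi_0},
\]
by~\eqref{eq:swap} with $S=\{f_\sigma<0\}$.

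Flipping one sign $\sigma_i$ changes the law of the sample by $\lesssim n\gamma^2M^{-d}\le\gamma_0^2$ in Kullback-Leibler divergence. For small $\gamma_0$, Pinsker's inequality bounds the total variation distance by $1/8$. Since $|\int c_n\chi_i\psi_G|\le JM^{-d}$, a uniformly random $\sigma$ gives $\EE Y\le1/8$. Markov's inequality applied to $Y+1$ shows that $Y<1/2$ with probability at least $1/4$, and so the same holds for some fixed $\sigma$. On this event, either $\phi(c_n)<3\phi_0/4$, or $\Rsel(h,c_n)-R^*\ge\theta\gamma J/(3\phi_0)$. In both cases the error is $\gtrsim\veps_n(\beta)$. \hfill$\square$

\end{document}
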